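# Testing Pareto Optimal Committees with Hall's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a committee, one would like to know whether another committee of the same size is better for some agent and worse for none. Aziz, Lang and Monnot settled the complexity of this question for dichotomous preferences under the responsive set extension. An improvement can be found in polynomial time if every agent approves at most two alternatives, and testing Pareto optimality is coNP-complete once three approvals are allowed. We give a simpler proof. The polynomial case reduces to one inequality, a violation of Hall's marriage condition, from which an improving committee can be read off. For hardness we keep the original reduction. We also give a short proof of their theorem that, for arbitrary weak orders, a linear-time strategyproof mechanism achieves Pareto optimality under the responsive extension and both lexicographic extensions.

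**Keywords:** committee selection · Pareto optimality · set extensions · bipartite matching

## 1 Introduction

Pareto optimality asks little of a collective decision: no change should be available that helps someone and hurts no one. With a single winner, this can be checked by going through the alternatives. With a committee, there are exponentially many rival outcomes, and an improvement may require replacing several members at once.

Agents usually report preferences over single alternatives, and a *set extension* turns these into comparisons of committees. Under the *responsive* extension, an agent weakly gains when members are exchanged one for one with alternatives that she likes at least as much. If she only separates approved alternatives from the rest, this amounts to counting the approved members.

Aziz, Lang and Monnot (2018), henceforth ALM, found the exact boundary of tractability for such *dichotomous* preferences. Unless P = NP, a fixed bound on the number of approvals per agent makes Pareto optimality testable in polynomial time if and only if the bound is at most two. Most of their proof is spent on the algorithm for two approvals.

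**Contributions.** We reprove this dichotomy in full, with a simpler argument for the algorithm. The idea is to choose an agent who is to gain and reserve a seat for a new alternative that she approves. Each member who leaves the committee forces certain outsiders to enter. The seat can be freed exactly when some set of removable members forces in fewer outsiders than its own size, not counting the reserved one. This is a violation of Hall's condition. The proof is self-contained, including the search for the violating set.

We also shorten the proof of ALM's theorem on strategyproofness for the responsive and lexicographic extensions, by presenting their mechanism as a sort. Table 1 lists the results. The statements are due to ALM. We do not treat their results on parameterized complexity or on the 'best' and 'worst' extensions.

| Preferences | Result (responsive extension) | In ALM | Proof here |
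|---|---|---|---|
| Dichotomous, at most 2 approvals | Finding an improvement is polynomial | Th. 4 | Hall's condition (Th. 2) |
| Dichotomous with 3 or more approvals allowed, or strict | Testing is coNP-complete | Th. 2 | ALM's reduction (Th. 1) |
| Weak orders | Linear-time, strategyproof, Pareto optimal mechanism | Th. 5 | Sorting (Th. 3) |

*Table 1. The results proved in this paper.*

## 2 Related Work

The closest work is ALM, which extends a conference paper (Aziz et al., 2016) and has a journal version (Aziz and Monnot, 2020). Our comparisons and theorem numbers refer to the 2018 text. We know of no different proof for two approvals.

ALM set aside the members that cannot be removed and compute the vertex cover number of a bipartite graph. They then distinguish whether this number is smaller than the number of remaining seats or equal to it. Equality splits into two further cases, according to the type of agent who gains. Each is decided by building auxiliary graphs with pendant vertices and comparing cover numbers. We take the unremovable members and the bipartite graph from their proof. Reserving the seat first eliminates the case distinctions, the auxiliary graphs and the reasoning about optimal covers.

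Trying each agent as the one who gains is a familiar device. ALM use it for the 'worst' extension, and Boehmer and Dierking (2026) use it for voting on matchings. The matching condition is that of Hall (1935), and we prove it by the classical augmenting path method (see Kuhn, 1955). Describing serial dictatorship by a lexicographic order is standard for a single outcome (see Echenique et al., 2022, Appendix B).

A second line of research studies structured approval profiles. Schünke (2026) shows that single swaps suffice to test Pareto optimality on the candidate interval and voter interval domains. Becker et al. (2026) show that fractional Pareto optimality can be tested in polynomial time, and that it agrees with Pareto optimality on several one-dimensional domains. With two approvals per agent, single swaps do not suffice (Example 1).

## 3 Setup

Let $N=\{1,\dots,n\}$ be the agents and let $A$ be a set of $m$ alternatives. A *committee* is a subset of $A$ of a given size $k\ge1$. Agent $i$ has a weak order $\succsim_i$ on $A$, given by listing its equivalence classes $E_i^1,E_i^2,\dots$ from best to worst.

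Her preferences are *strict* if all classes are singletons, and *dichotomous* if there are two classes. In the dichotomous case we write $T_i=E_i^1$ and say that she *approves* the alternatives in $T_i$. The *topwidth* of a profile is $\max_i|E_i^1|$.

## 4 Set Extensions and Pareto Optimality

**Set extensions.** Let $W$ and $W'$ be committees, and put $s_i^l(W)=|W\cap(E_i^1\cup\dots\cup E_i^l)|$.

- *Responsive (RS).* Agent $i$ weakly prefers $W$ to $W'$ if some bijection $f:W'\to W$ satisfies $f(a)\succsim_i a$ for all $a\in W'$. Equivalently, $s_i^l(W)\ge s_i^l(W')$ for all $l$, as one sees by listing both committees from best to worst.
- *Downward lexicographic (DL).* She strictly prefers $W$ if it has more members in the best class where the two committees have different numbers of members. Equivalently, $s_i^l(W)>s_i^l(W')$ at the first $l$ where these counts differ.
- *Upward lexicographic (UL).* She strictly prefers $W$ if it has fewer members in the worst such class. Equivalently, $s_i^l(W)>s_i^l(W')$ at the last $l$ where these counts differ.

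Under each extension, she is indifferent exactly when all the counts agree.

**Remark 1.** For dichotomous preferences, all three extensions rank committees $W$ by $|W\cap T_i|$.

**Remark 2.** Suppose that $a\succsim_i b$ for all $a\in W\setminus W'$ and $b\in W'\setminus W$. Then $i$ weakly prefers $W$ under RS, as any bijection fixing $W\cap W'$ shows. If moreover $a\succ_i b$ for one such pair, choose the bijection to send $b$ to $a$. This gives $s_i^l(W)>s_i^l(W')$ for the class $E_i^l$ of $a$, so $i$ strictly prefers $W$ under all three extensions.

**Efficiency.** A *Pareto improvement* over a committee $D$ is a committee that all agents weakly prefer to $D$ and some agent strictly prefers. If there is none, $D$ is *Pareto optimal*, or *efficient*. These terms refer to RS unless another extension is named.

## 5 Responsive Set Extension

We begin with hardness. The reduction is ALM's, and we write out its verification so that the whole dichotomy is proved here.

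**Theorem 1.** *For every fixed $t\ge3$, deciding whether a committee is RS-efficient is coNP-complete for dichotomous profiles of topwidth $t$. It is also coNP-complete for strict profiles.*

*Proof.* A proposed improvement can be checked by comparing counts, so the problem is in coNP.

We reduce from the NP-complete problem Vertex Cover (Garey and Johnson, 1979): does a graph on vertex set $V$ have at most $k$ vertices that together meet every edge? We may assume that there is an edge, that $1\le k\le|V|$, and, after adding isolated vertices, that $|V|\ge t$.

Let $A=V\cup D$, where the committee $D$ consists of $k$ new alternatives. For each edge $e=\{u,v\}$ and each $d\in D$, create an agent $(e,d)$.

- In the dichotomous profile, she approves $\{u,v,d\}$. One extra agent approves $t$ vertices, including both ends of some edge.
- In the strict profile, she ranks $u,v,d$ first, in this order, then the rest of $V$, then the rest of $D$.

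If $W$ is an improvement over $D$, pick $d\in D\setminus W$. For every edge $e$, agent $(e,d)$ needs a member of $W$ that she likes at least as much as $d$, and this can only be an end of $e$. So $W\cap V$ is a vertex cover of size at most $k$.

Conversely, extend a vertex cover of size at most $k$ to a set $C\subseteq V$ of size $k$. In the dichotomous profile, each agent $(e,d)$ approves one member of $D$ and at least one of $C$, and the extra agent approves none of $D$ and at least one of $C$. In the strict profile, agent $(e,d)$ gains by exchanging $d$ for an end of $e$ in $C$, and the rest of $D$ for the rest of $C$. In both profiles, $C$ is an improvement. ∎

For two approvals, our only tool is the constructive form of Hall's theorem. We write $\Gamma(X)$ for the set of neighbours of a vertex set $X$.

**Lemma 1 (Hall).** *Given a bipartite graph with sides $L$ and $R$, one can find in polynomial time either a matching that covers $L$ or a set $X\subseteq L$ with $|\Gamma(X)|<|X|$. The two outcomes exclude each other.*

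*Proof.* Start with the empty matching. While some $x\in L$ is unmatched, search along alternating paths from $x$. If an unmatched vertex of $R$ is reached, switch the edges along the path, which enlarges the matching. Otherwise, let $X$ be the set of vertices reached in $L$, including $x$. Every neighbour of $X$ has been reached and is matched into $X\setminus\{x\}$, so $|\Gamma(X)|<|X|$. Finally, a matching that covers $L$ gives every $X\subseteq L$ at least $|X|$ neighbours. ∎

**Theorem 2.** *For dichotomous profiles of topwidth at most two, there is a polynomial-time algorithm that, given a committee $D$, returns a Pareto improvement over $D$ or reports that $D$ is RS-efficient.*

*Proof.* Let $F$ be the union of those sets $T_j$ that are contained in $D$. Form a bipartite graph by joining $a\in D$ to $c\in A\setminus D$ whenever $\{a,c\}=T_j$ for some agent $j$.

We claim that $D$ has a Pareto improvement if and only if there are an agent $i$, an alternative $b\in T_i\setminus D$ and a set $X\subseteq D\setminus(F\cup T_i)$ such that

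$$|\Gamma(X)\setminus\{b\}|<|X|. \tag{1}$$

Suppose that $i$, $b$ and $X$ are as stated. By (1), the set

$$(D\setminus X)\cup\Gamma(X)\cup\{b\} \tag{2}$$

has at most $k$ elements. Extend it arbitrarily to a committee $W$. An agent who approves nothing in $X$ keeps all her approved members. Agent $i$ is such an agent, and she also gains $b$. If an agent $j$ approves some $a\in X$, then $a\notin F$ gives $T_j=\{a,c\}$ with $c\notin D$. She approves just one member of $D$, and she approves $c\in\Gamma(X)\subseteq W$. Hence $W$ is an improvement.

Conversely, let $W$ be an improvement in which agent $i$ gains. Pick $b\in T_i\cap(W\setminus D)$ and put $X=D\setminus W$. Any agent $j$ who approves some $a\in X$ must be compensated by some $c\in W\setminus D$. Then $T_j=\{a,c\}$, so $T_j\not\subseteq D$ and $j$ does not gain. It follows that $X$ avoids $F$ and $T_i$, and that $\Gamma(X)\subseteq W\setminus D$. Since $W\setminus D$ has $|X|$ elements, one of which is $b$, we obtain (1). This proves the claim.

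The algorithm tries each of the at most $2n$ pairs $(i,b)$ with $b\in T_i\setminus D$. It applies Lemma 1 to the subgraph with sides $D\setminus(F\cup T_i)$ and $A\setminus(D\cup\{b\})$. If a set $X$ is returned, it satisfies (1), and the algorithm outputs a committee containing (2). If every call returns a matching, $D$ is efficient by the claim. ∎

**Example 1.** Let $k=3$ and $D=\{a_1,a_2,a_3\}$, with approval sets

$$
\begin{array}{lll}
1:\{a_1,c_1\} & 2:\{a_1,c_2\} & 3:\{a_2,c_1\}\\
4:\{a_2,c_2\} & 5:\{a_3\} & 6:\{c_1\}.
\end{array}
$$

Here $F=\{a_3\}$, and each of $a_1,a_2$ is adjacent to both $c_1$ and $c_2$. For $i\le4$, the set $D\setminus(F\cup T_i)$ is a single vertex with two neighbours, so (1) fails. For $i=6$ and $b=c_1$, the set $X=\{a_1,a_2\}$ satisfies (1), and (2) gives the improvement $\{a_3,c_1,c_2\}$. No single swap is an improvement: removing $a_3$ hurts agent 5, and removing $a_1$ or $a_2$ forces in two outsiders.

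**Remark 3.** Bipartite matching is inherent in the problem. Given a bipartite graph $H$ with nonempty sides $L$ and $R$, take $A=L\cup R\cup\{z\}$ and $D=L$. Let the approval sets be the edges of $H$, the pairs $\{a,z\}$ for $a\in L$, and $\{z\}$. Every nonempty $X\subseteq L$ has $\Gamma(X)=\Gamma_H(X)\cup\{z\}$. So (1) implies $|\Gamma_H(X)|<|X|$, and the converse holds for the last agent with $b=z$. Thus $D$ is efficient if and only if $H$ has a matching that covers $L$.

**Pareto optimality and strategyproofness.** We now allow arbitrary weak orders. A mechanism is *strategyproof* if each agent always weakly prefers, under RS, the outcome of reporting truthfully to the outcome of any other report. ALM's serial dictatorship lets the agents narrow down the committees in turn. It is easier to analyse when expressed as one sort of the alternatives.

**Theorem 3.** *For arbitrary weak orders, there is a strategyproof mechanism that runs in linear time $O(nm)$ and returns a committee that is RS-, DL- and UL-efficient.*

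*Proof.* Place $a$ before $b$ if the first agent who is not indifferent between them prefers $a$. Break the remaining ties by a fixed order of $A$. Return the set $W$ of the first $k$ alternatives. Starting from the fixed order, stable bucket sorts by agents $n,n-1,\dots,1$ compute this list in time $O(nm)$.

For efficiency, let $W'\ne W$ be a committee. If every agent is indifferent among all alternatives of the symmetric difference $W\triangle W'$, nobody gains from $W'$. Otherwise, let $i$ be the first agent who is not. Each $a\in W\setminus W'$ precedes each $b\in W'\setminus W$, and the earlier agents are indifferent between them, so $a\succsim_i b$. By the choice of $i$, these comparisons are not all ties. By Remark 2, $i$ strictly prefers $W$ under all three extensions, so $W'$ is not an improvement.

For strategyproofness, suppose that agent $i$ obtains $W'$ by changing her report. Any $a\in W\setminus W'$ and $b\in W'\setminus W$ appear in opposite orders in the two lists, so the agents before $i$ are indifferent between them. Since $a$ precedes $b$ in the truthful list, $a\succsim_i b$. By Remark 2, $i$ weakly prefers $W$. ∎

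## 6 Downward and Upward Lexicographic Set Extensions

Theorem 3 already covers these two extensions. By Remark 1, the dichotomy carries over from Theorems 1 and 2.

**Corollary 1.** *Consider dichotomous profiles under DL or UL. For topwidth at most two, a Pareto improvement can be found, or efficiency confirmed, in polynomial time. For every fixed topwidth $t\ge3$, testing efficiency is coNP-complete.*

## 7 Conclusions

With at most two approvals per agent, Pareto optimality of a committee is equivalent to at most $2n$ instances of Hall's condition. The argument works because an agent who loses an approved member has at most one possible replacement. With three approvals she may have a choice of two, and the reduction from Vertex Cover exploits this choice. It would be interesting to find other preference domains in which replacements are forced in a similar way.
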